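\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathsf X}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\Rn}{\widehat{\mathcal R}_n}
\newcommand{\Ex}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dopt}{\delta_{\mathrm{opt}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\par\medskip\noindent\textit{\underline{#1}}\ }

\title{A Pairwise Comparison Proof for Doeblin-Anchored\\
Contrastive Learning of Markov Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

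\begin{document}
\maketitle

\begin{abstract}
Xu (2026) showed that minimizing an anchored contrastive risk, removing the anchor, and
renormalizing produces a Markov kernel that satisfies a fast-rate oracle inequality.
Near-minimax H\"older--ReLU rates and finite-horizon error bounds follow. We give a short
proof of these results for the same estimator under the same hypotheses. The excess loss
of a sample block is a multiple of the average log-likelihood ratio of one label drawn at
random from that block. One scalar inequality then bounds the probability that a poor
candidate beats a good one, and a union bound gives the oracle inequality with its
original leading constant $5/3$. This argument uses no variance bound, no curvature of
the risk, and no tail inequality other than Markov's. Its constants are explicit and
depend on neither the anchor strength nor a bound on the target density. Calibration,
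kernel repair, the minimax lower bound, and the transfer to dynamics are also proved in
full.
\end{abstract}

\section{Introduction}

A classifier that separates observed transitions from simulated noise implicitly
estimates a transition density. To simulate with this estimate, one has to turn it into a
Markov kernel and control the error that accumulates along a path. \citet{xu2026} does so
by mixing the unknown kernel with a restart law, fitting the mixture contrastively,
subtracting the restart part, and repairing each row. The main result of that paper is
the chain of guarantees
\[
 \text{empirical minimizer}\ \Rightarrow\ \text{small excess risk}\ \Rightarrow\
 \text{accurate kernel}\ \Rightarrow\ \text{accurate path law}.
\]
It is stated in several pieces: a fast-rate reconstruction bound (Theorems 7(iii) and 9
there), its near-minimax H\"older--ReLU form (Theorem 11), and its finite-horizon form
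(Theorem 12). We prove all of them.

Most of the work lies in the first arrow. The original proof obtains quadratic curvature
of the risk by compactness. It bounds the variance of the excess loss by a squared $L^2$
distance, and uses the curvature to convert this into a Bernstein condition. It then
applies Bernstein's inequality, absorbs the square-root term, and combines two-sided
deviation bounds on a net at the estimator and at a comparator.

We replace these steps by one inequality. Write $g_a$ for the loss of a candidate $a$ on
a sample block and $\Ex(a)$ for its excess risk. For an explicit $s>0$ and any two
candidates $a$ and $b$,
\begin{equation}\label{eq:pair}
 \E\, e^{s(g_b-g_a)}\ \le\ 1+s\Bigl(\tfrac54\Ex(b)-\tfrac34\Ex(a)\Bigr).
\end{equation}
By Markov's inequality, $a$ is therefore exponentially unlikely to beat $b$ on the sample
once $\Ex(a)$ exceeds $\frac53\Ex(b)$ by a margin. A union bound over $a$ turns this into
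the oracle inequality.

The paper contributes the following.
\begin{itemize}[leftmargin=2em]
\item \textbf{A direct proof of the oracle inequality.}
We derive \eqref{eq:pair} from Jensen's inequality, one calculus inequality, and the fact
that a likelihood ratio has mean one. The statistical step no longer relies on
calibration.
\item \textbf{Explicit constants.}
The oracle inequality holds for unbounded target densities, with constants free of the
anchor strength. The calibration constants are read off one integral.
\item \textbf{Short proofs of the other links.}
Kernel repair is a comparison of positive parts. One sub-Markov kernel handles paths,
marginals, and occupation measures together. The lower bound needs only
Cauchy--Schwarz. The ideas in these steps are classical, and the savings are smaller.
\end{itemize}

\section{Related Work}

Three lines of work bear on the proof.

\paragraph{Contrastive estimation of densities and transitions.}
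Noise-contrastive estimation is due to \citet{gutmann2012}, and \citet{li2026} analyze a
nonparametric version in which the target is mixed with the reference law.
\citet{liu2021} study contrastive learning of transition kernels of continuous-time
processes. \citet{qiu2022} treat a contrastive loss for transitions as the log-likelihood
of a randomly generated label, over a finite class that contains the truth. We use the
same viewpoint, but here the random label exists only in the proof. The estimator and the
statements we prove are those of \citet{xu2026}, as are the Bernoulli--KL form of the
excess risk, the derivative used in calibration, and the bump family used in the lower
bound, up to its signs.

\paragraph{Fast rates from exponential moments.}
Applying Markov's inequality to a fractional power of a likelihood ratio is a classical
method \citep{barron1991,zhang2006}. It bounds a Hellinger or R\'enyi divergence, and a
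separate comparison is needed to return to excess risk. \citet{grunwald2020} develop this
two-step route in great generality. Our scalar inequality \eqref{eq:scalar} belongs to the
family of pointwise divergence comparisons under a bounded likelihood ratio; see
\citet{birge1998} and \citet{sason2016}. Closest in form is the Cram\'er--Chernoff proof
of \citet[Theorem 7.6]{vanerven2015}, which also avoids the Bernstein condition. It
assumes the central condition relative to a member of the class, whereas the target here
may lie outside the class. For cross-entropy loss, \citet[Theorem 3.5]{bos2022} use
Bernstein's inequality to obtain an oracle inequality in expectation. Their remainder,
like ours, is linear in the bound on the loss.

\paragraph{Repair, perturbation, and lower bounds.}
Clipping and renormalizing a density estimate is standard in $L^1$ theory
\citep{devroye1985}. Tracking the common part of two kernels is the idea behind Doeblin's
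coupling, and \citet{lobel2024} use it to sharpen the simulation lemma. Our lower bound
is the hypercube method of \citet{assouad1983} in its Hellinger form
\citep[Chapter 2]{tsybakov2009}, written out for this problem. The comparison of a
thinned mixing sequence with an independent one is as in \citet{yu1994}.

\paragraph{Summary of positioning.}
We claim no new general technique. The simplification comes from reducing the weighted,
internally dependent block to a single label, and from treating a small positive and a
small negative power of its likelihood ratio with the same inequality. Estimation and
approximation error are then controlled together, directly in excess risk. None of the
results cited above is used as a black box.

\section{Setup}

\subsection{Kernels and the restart anchor}

Let $\X$ be a standard Borel space carrying probability measures $\mu$ and $\lambda$. A
transition density is a jointly measurable $k(y\mid x)\ge0$ with
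$\int k(y\mid x)\lambda(\mathrm dy)=1$ for all $x$. The target kernel $K_0$ has
transition density $k_0$. Norms $\norm{\cdot}_p$ with $p<\infty$ refer to
$\mu\otimes\lambda$, and $\norm{\cdot}_\infty$ is the supremum norm. We put
$\TV(P,P')=\sup_A|P(A)-P'(A)|$ and
\[
 d_{\mu,\TV}(K,K')=\int\TV\bigl(K(x,\cdot),K'(x,\cdot)\bigr)\,\mu(\mathrm dx).
\]
Fix a restart law $\nu$ with $\lambda$-density $r$, an anchor strength $\eps\in(0,1)$,
and an integer $\tau\ge1$. Set
\[
 a_0(y\mid x)=(1-\eps)k_0(y\mid x)+\eps r(y),\qquad q(y)=\tau r(y).
\]

\begin{assumption}[Reference and candidates]\label{ass:cand}
Everywhere, $0<r_-\le r\le r_+<\infty$. The nonempty class $\A_n$ consists of jointly
measurable functions $a(y\mid x)$ with values in $[\gamma,\Gamma]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}[Target]\label{ass:target}
$k_0\le M_0<\infty$ holds $\mu\otimes\lambda$-almost everywhere.
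\end{assumption}

\subsection{Contrastive risk}

A block $B=(X,Y,\widetilde Y,Z_1,\dots,Z_\tau)$ consists of $X\sim\mu$, a transition
$Y\sim K_0(X,\cdot)$, and $1+\tau$ draws from $\nu$ that are independent of $(X,Y)$ and
of one another. A positive function $a$ assigns to the labels $\pm$ the probabilities
\[
 p_a^+=\frac{a}{a+q},\qquad p_a^-=\frac{q}{a+q},
\]
and incurs the loss
\[
 g_a(B)=-(1-\eps)\log p_a^+(X,Y)-\eps\log p_a^+(X,\widetilde Y)
        -\sum_{j=1}^\tau\log p_a^-(X,Z_j).
\]
Let $\Rn(a)$ be the average of $g_a$ over $n$ independent blocks. Its mean is
\begin{equation}\label{eq:risk}
 \R(a)=\int\bigl[a_0\log(1+q/a)+q\log(1+a/q)\bigr]\dd(\mu\otimes\lambda).
\end{equation}
Since $\R(a_0)\le1+\tau$, the excess risk $\Ex(a)=\R(a)-\R(a_0)$ is well defined. Two
constants describe the loss:
\[
 \ell_*=\log\Bigl(1+\max\Bigl\{\frac{\tau r_+}{\gamma},\frac{\Gamma}{\tau r_-}\Bigr\}\Bigr),
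 \qquad L=\frac1\gamma+\frac1{r_-}.
\]
For $a\in\A_n$ we have $p_a^\pm\ge e^{-\ell_*}$, and in particular $e^{-\ell_*}\le\frac12$.
The derivatives in $a$ of $\log p_a^+$ and $\log p_a^-$ are at most $1/a$ and $1/q$ in
absolute value. Hence
\begin{equation}\label{eq:lip}
 |g_a-g_b|\le L\norm{a-b}_\infty\qquad(a,b\in\A_n).
\end{equation}

\subsection{Estimator and reconstruction}

The estimator is any measurable $\widehat a_n\in\A_n$ with
$\Rn(\widehat a_n)\le\inf_{\A_n}\Rn+\dopt$. For a jointly measurable $f(y\mid x)$ with
$\lambda$-integrable rows, let $f_+=\max\{f,0\}$ and
$c_f(x)=\int f_+(y\mid x)\lambda(\mathrm dy)$. The Markovization $\mathfrak Mf$ equals
$f_+/c_f$ on rows with $c_f>0$ and equals $r$ on the other rows. By Tonelli's theorem it
is a transition density. A score $a$ is de-anchored and repaired by
\[
 \widetilde k_a=\frac{a-\eps r}{1-\eps},\qquad
 K_a(x,\mathrm dy)=\mathfrak M\widetilde k_a(y\mid x)\,\lambda(\mathrm dy).
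\]
We write $e_a(x)=\TV(K_a(x,\cdot),K_0(x,\cdot))$ for the row error, and abbreviate
$\widetilde k_n=\widetilde k_{\widehat a_n}$ and $\widehat K_n=K_{\widehat a_n}$.

\section{Oracle Learning and Kernel Reconstruction}

This section covers the first two arrows of the chain. The oracle inequality comes first
because it does not depend on the geometry of the risk.

\subsection{The Oracle Inequality}

Let $N(\delta,\A)$ be the least number of closed sup-norm balls of radius $\delta$,
centered in $\A$, that cover $\A$.

\begin{theorem}[Fast-Rate Oracle Inequality]\label{thm:oracle}
Suppose Assumption~\ref{ass:cand} holds. Let $\eta\in(0,1)$, $\delta>0$, and
$N=N(\delta,\A_n)<\infty$. With probability at least $1-\eta$,
\[
 \Ex(\widehat a_n)\le\mathfrak B_n(\delta,\eta):=
 \frac53\inf_{a\in\A_n}\Ex(a)+4L\delta+\frac43\dopt
 +24(1+\tau)\ell_*\,\frac{\log(N/\eta)}{n}.
\]
\end{theorem}
\noindent Appendix~\ref{app:oracle} contains the proof. The theorem implies
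\citet[Theorem 7(iii)]{xu2026}, where the last three terms carry an unspecified constant
depending on $(\eps,\tau,r_-,r_+,M_0,\gamma,\Gamma)$.

\subsection{From Excess Risk to a Valid Kernel}

\begin{theorem}[Calibration and Reconstruction]\label{thm:recon}
Suppose Assumptions~\ref{ass:cand} and \ref{ass:target} hold, and put
\[
 U=\max\{\Gamma,M_0,r_+\},\qquad c_-=\frac{\tau r_-}{2U(U+\tau r_-)}.
\]
Let $a$ be jointly measurable with values in $[\gamma,\Gamma]$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Calibration.}
$c_-\norm{a-a_0}_2^2\le\Ex(a)\le\gamma^{-1}\norm{a-a_0}_2^2$.
\item \textbf{Repair.} For every jointly measurable $f$ with integrable rows and every
transition density $k$, each row satisfies
$\int|\mathfrak Mf-k|\dd\lambda\le2\int|f-k|\dd\lambda$.
\item \textbf{Reconstruction.} We have
\[
 d_{\mu,\TV}(K_a,K_0)^2\le\norm{e_a}_{L^2(\mu)}^2
 \le\norm{\widetilde k_a-k_0}_2^2\le\frac{\Ex(a)}{(1-\eps)^2c_-}.
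\]
Thus, on the event of Theorem~\ref{thm:oracle},
\begin{equation}\label{eq:main}
 d_{\mu,\TV}(\widehat K_n,K_0)^2\le\norm{\widetilde k_n-k_0}_2^2
 \le\frac{\mathfrak B_n(\delta,\eta)}{(1-\eps)^2c_-}.
\end{equation}
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:recon} contains the proof.

\subsection{H\"older--ReLU Rate and Lower Bound}

Now let $\X=[0,1]^d$, let $\lambda$ be Lebesgue measure, and fix $\beta>0$. The rate
theorem of \citet{xu2026} takes as a hypothesis that clipped ReLU classes have the
following properties for a $\beta$-H\"older target $a_0$. We assume the same.

\begin{assumption}[Approximation and entropy]\label{ass:sieve}
There are classes $\A(S)$ of jointly measurable functions with values in
$[\gamma,\Gamma]$, and constants $C_0,\kappa_0\ge0$, such that for all integers $S\ge2$
and $n\ge3$,
\[
 \inf_{a\in\A(S)}\norm{a-a_0}_\infty\le C_0S^{-\beta/(2d)}(\log S)^{\kappa_0},\qquad
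 \log N(1/n,\A(S))\le C_0S(\log n)^{\kappa_0}.
\]
\end{assumption}

Let $l$ be the largest integer strictly below $\beta$. The $\beta$-H\"older norm is the
sum of the sup norms of all derivatives of order at most $l$ and the $(\beta-l)$-H\"older
seminorms of those of order $l$. Let $\mathcal K_\beta(R,m,M)$ be the set of transition
densities with H\"older norm at most $R$ and values in $[m,M]$.

\begin{theorem}[Near-Minimax Rate]\label{thm:rate}
Put $\varrho_n=n^{-2\beta/(2\beta+2d)}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Upper bound.} Suppose Assumptions~\ref{ass:cand}, \ref{ass:target}, and
\ref{ass:sieve} hold with $\A_n=\A(S_n)$ and $S_n=\lceil n^{2d/(2\beta+2d)}\rceil$. There
are $C,\kappa<\infty$ such that, for all $n\ge3$ and $\eta\in(0,1)$, with probability at
least $1-\eta$,
\[
 d_{\mu,\TV}(\widehat K_n,K_0)^2\le\norm{\widetilde k_n-k_0}_2^2
 \le C\Bigl[\varrho_n(\log n)^\kappa+\dopt+\frac{\log(1/\eta)}n\Bigr].
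\]
\item \textbf{Lower bound.} Let $\mu=\lambda$, $R>1$, and $0<m<1<M$. There is $c>0$ such
that, for every $n\ge1$ and every estimator $\widehat k$ based on $n$ independent blocks,
\[
 \sup_{k\in\mathcal K_\beta(R,m,M)}\E_k\norm{\widehat k-k}_2^2\ge c\,\varrho_n .
\]
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:rate} contains the proof.

\section{Dynamic Transfer}

We return to a general state space for the last arrow. For an initial law $\xi$, let
$P_K^m$ be the law of $(X_0,\dots,X_m)$ under the kernel $K$, and let
$O_K^m=\frac1m\sum_{i<m}\xi K^i$ be the normalized occupation measure.

\begin{theorem}[Finite-Horizon Error]\label{thm:dyn}
Let $m\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Perturbation.} For any Markov kernels $K,K'$, with
$e(x)=\TV(K(x,\cdot),K'(x,\cdot))$,
\[
 \max\bigl\{\TV(\xi K^m,\xi K'^m),\ \TV(O_K^m,O_{K'}^m)\bigr\}
 \le\TV(P_K^m,P_{K'}^m)\le\sum_{i<m}\int e\dd(\xi K^i).
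\]
\item \textbf{Coverage.} In the setting of Theorem~\ref{thm:recon}, suppose that
$\xi K_0^i\le C_i\mu$ for $0\le i<m$, and put $\bar C=\max_{i<m}C_i$. Then
\begin{align*}
 \TV(P_{K_0}^m,P_{K_a}^m)&\le\Bigl(\sum_{i<m}C_i\Bigr)d_{\mu,\TV}(K_a,K_0),\\
 \TV(P_{K_0}^m,P_{K_a}^m)&\le m\sqrt{\bar C}\,\norm{e_a}_{L^2(\mu)}
 \le\frac{m}{1-\eps}\sqrt{\frac{\bar C\,\Ex(a)}{c_-}}.
\end{align*}
The second line also holds for $\TV(O_{K_0}^m,O_{K_a}^m)$, with the factor $(m-1)/2$ in
place of $m$.
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:dyn} contains the proof.

The data may also come from one stationary trajectory $X_0,\dots,X_T$ with kernel $K_0$
and invariant law $\mu$. Its mixing coefficient $\beta_X(i)$ is the supremum over $j$ of
the total variation distance between the joint law of $(X_0,\dots,X_j)$ and
$(X_{j+i},X_{j+i+1},\dots)$ and the product of their laws.

\begin{corollary}[Thinned trajectories]\label{cor:traj}
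Suppose Assumption~\ref{ass:cand} holds. For an integer $2\le h\le T$, form the blocks
from the $n=\lfloor T/h\rfloor$ pairs $(X_{jh-1},X_{jh})$ and independent reference
draws. If $(n-1)\beta_X(h-1)\le\eta/2$, then
$\Ex(\widehat a_n)\le\mathfrak B_n(\delta,\eta/2)$ with probability at least $1-\eta$.
\end{corollary}
\noindent Appendix~\ref{app:traj} contains the proof. Under Assumption~\ref{ass:target},
the deterministic bounds of Theorems~\ref{thm:recon} and \ref{thm:dyn} then apply to
$\widehat a_n$, which gives \citet[Theorem 14]{xu2026}. If $\beta_X$ decays
geometrically, a gap $h$ of order $\log(T/\eta)$ suffices.

\section{Conclusion, Limitations, and Outlook}

The oracle inequality for anchored contrastive learning rests on two facts about the
likelihood ratio of a label: it has mean one, and it is bounded below. Curvature and the
bound on the target are needed only afterwards, to pass from excess risk to density
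error.

The scope of the original results is largely unchanged. Candidates and reference must be
bounded above and below, the sieve bounds remain a hypothesis, and the dynamical bounds
require coverage. The anchor strength can still affect the rate constants through the
factor $(1-\eps)^{-2}$ and through the choice of $\gamma$, since a sieve that
approximates $a_0$ may need $\gamma\le\eps r_-$. Inequality \eqref{eq:pair} holds for
every design law, including a point mass, so it may be a useful starting point for
trajectories without thinning. We have not pursued this.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

We begin with the inequality announced in the introduction.

\begin{lemma}[Pairwise comparison]\label{lem:pair}
Under Assumption~\ref{ass:cand}, inequality \eqref{eq:pair} holds for all $a,b\in\A_n$
with $s=1/(18(1+\tau)\ell_*)$.
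\end{lemma}

\begin{proof}
Given the block $B$, draw one labeled point $(V,\sigma)$ from the list
\[
 (Y,+),\quad(\widetilde Y,+),\quad(Z_1,-),\ \dots,\ (Z_\tau,-)
\]
with probabilities proportional to $1-\eps,\eps,1,\dots,1$. With respect to
$\mu\otimes\lambda$ and counting measure, $(X,V,\sigma)$ has density $a_0/(1+\tau)$ on
the label $+$ and $q/(1+\tau)$ on the label $-$. In both cases this equals
$(a_0+q)p_{a_0}^\sigma/(1+\tau)$. The ratio
$\Lambda_a=p_a^\sigma(X,V)/p_{a_0}^\sigma(X,V)$ therefore satisfies
\begin{equation}\label{eq:ratio}
 \E\Lambda_a=1,\qquad \Lambda_a\ge e^{-\ell_*},\qquad
 \E[\log\Lambda_a\mid B]=-\frac{g_a(B)-g_{a_0}(B)}{1+\tau}.
\end{equation}

Put $t=2(1+\tau)s=1/(9\ell_*)<1$. For $u=\pm t$ and $z\ge e^{-\ell_*}$ we claim that
\begin{equation}\label{eq:scalar}
 z^u-1-u\log z\le\tfrac t4\,(z-1-\log z).
\end{equation}
The two sides are $\int_1^zu(v^u-1)\frac{\mathrm dv}v$ and
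$\frac t4\int_1^z(v-1)\frac{\mathrm dv}v$. So it suffices that the chord slope
$|v^u-1|/|v-1|$ be at most $\frac14$ for $v\ge e^{-\ell_*}$. This slope is the average of
the decreasing function $tw^{u-1}$ over $w$ between $1$ and $v$, so it decreases in $v$.
At $v=e^{-\ell_*}\le\frac12$ it is at most $2(e^{1/9}-1)<\frac14$. This proves
\eqref{eq:scalar}.

By \eqref{eq:ratio}, $t\,\E\log\Lambda_a=-2s\Ex(a)$. Taking expectations in
\eqref{eq:scalar} thus gives
\[
 \E\Lambda_a^{t}\le1-\tfrac32s\,\Ex(a),\qquad
 \E\Lambda_b^{-t}\le1+\tfrac52s\,\Ex(b).
\]
Finally, \eqref{eq:ratio} and convexity of the exponential give
\[
 e^{s(g_b-g_a)}
 =\exp\E\bigl[\tfrac12\log\Lambda_a^{t}+\tfrac12\log\Lambda_b^{-t}\bigm|B\bigr]
 \le\tfrac12\,\E\bigl[\Lambda_a^t+\Lambda_b^{-t}\bigm|B\bigr].
\]
Take expectations.
\end{proof}

To prove the theorem, fix a $\delta$-net of size $N$ in $\A_n$ and a comparator
$b\in\A_n$ with $\Ex(b)\le\inf_{\A_n}\Ex+L\delta$. Put $\Delta=L\delta+\dopt$, and call a
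net point $a$ \emph{poor} if
\[
 \tfrac34\Ex(a)>\tfrac54\Ex(b)+\Delta+\frac{\log(N/\eta)}{ns}.
\]
For a poor $a$, Markov's inequality, independence, Lemma~\ref{lem:pair}, and
$1+x\le e^x$ give
\begin{equation}\label{eq:poor}
 \Prob\bigl(\Rn(a)\le\Rn(b)+\Delta\bigr)
 \le e^{ns\Delta}\bigl(\E e^{s(g_b-g_a)}\bigr)^n\le\eta/N .
\end{equation}
With probability at least $1-\eta$, none of these events occurs. Let $a$ be a net point
within $\delta$ of $\widehat a_n$. By \eqref{eq:lip},
$\Rn(a)\le\Rn(\widehat a_n)+L\delta\le\Rn(b)+\Delta$, so $a$ is not poor. Therefore
\[
 \Ex(\widehat a_n)\le\Ex(a)+L\delta
 \le\frac53\Ex(b)+\frac43\Delta+\frac{4\log(N/\eta)}{3ns}+L\delta
 \le\mathfrak B_n(\delta,\eta).
\]

\subsection{Proof of Theorem~\ref{thm:recon}}\label{app:recon}

\step{Part (i).}
The integrand of \eqref{eq:risk} has derivative $q(a-a_0)/(a(a+q))$ in $a$. Integrating
along the segment $a_u=(1-u)a_0+ua$ gives
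\begin{equation}\label{eq:segment}
 \Ex(a)=\int(a-a_0)^2\Bigl[\int_0^1\frac{u}{a_u}\cdot\frac{q}{a_u+q}\dd u\Bigr]
 \dd(\mu\otimes\lambda).
\end{equation}
Almost everywhere $u\gamma\le a_u\le U$ and $q\ge\tau r_-$, so the bracket lies between
$c_-$ and $1/\gamma$.

\step{Part (ii).}
Fix a row. Both $\mathfrak Mf$ and $k$ integrate to one, so
\[
 \tfrac12\int|\mathfrak Mf-k|\dd\lambda=\int(k-\mathfrak Mf)_+\dd\lambda
 =\int(\mathfrak Mf-k)_+\dd\lambda .
\]
If $c_f\le1$, including the case $c_f=0$, then $\mathfrak Mf\ge f$ almost everywhere, and
$(k-\mathfrak Mf)_+\le|f-k|$. If $c_f>1$, then $\mathfrak Mf\le f_+$, and
$(\mathfrak Mf-k)_+\le|f-k|$ because $k\ge0$.

\step{Part (iii).}
Part (ii) gives $e_a\le\int|\widetilde k_a-k_0|\dd\lambda$. The first two inequalities
follow by Cauchy--Schwarz in $\mu$ and in $\lambda$. The third is part (i), since
$\widetilde k_a-k_0=(a-a_0)/(1-\eps)$.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

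\step{Part (i).}
We have $2\le S_n\le n$, $S_n^{-\beta/d}\le\varrho_n$, and $1/n\le S_n/n\le2\varrho_n$.
By Theorem~\ref{thm:recon}(i) and Assumption~\ref{ass:sieve},
\[
 \inf_{\A_n}\Ex\le\gamma^{-1}C_0^2\varrho_n(\log n)^{2\kappa_0},\qquad
 \frac{\log N(1/n,\A_n)}n\le2C_0\varrho_n(\log n)^{\kappa_0}.
\]
Insert these bounds into \eqref{eq:main} with $\delta=1/n$.

\step{Part (ii).}
Fix $\psi\in C_c^\infty((0,1)^{2d})$ with $\norm\psi_2=1$ and $\int\psi(x,y)\dd y=0$ for
all $x$. Let $J=\lceil n^{1/(2\beta+2d)}\rceil$. For $j\in\{0,\dots,J-1\}^{2d}$,
$z=(x,y)$, and signs $\theta_j=\pm1$, put
\[
 \psi_j(z)=\omega J^{-\beta}\psi(Jz-j),\qquad k_\theta=1+\sum_j\theta_j\psi_j .
\]
The $\psi_j$ are supported in disjoint open cubes $I_j$ of side $1/J$. Each derivative of
$\sum_j\theta_j\psi(\cdot-j)$ has the same sup norm as the corresponding derivative of
$\psi$, and the rescaling $f\mapsto J^{-\beta}f(J\,\cdot)$ does not increase the H\"older
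norm. So $k_\theta-1$ has H\"older norm at most $\omega C_\psi$, with $C_\psi$ independent
of $J$ and $\theta$. Fix $0<\omega\le\frac12$ with $\omega C_\psi\le\min\{R-1,1-m,M-1\}$.
Then every $k_\theta$ lies in $\mathcal K_\beta(R,m,M)$, and
\[
 v:=\norm{\psi_j}_2^2=\omega^2J^{-2\beta-2d}\le\frac1{2n}.
\]

We bound the risk averaged over $\theta$. The reference draws are independent of the
pairs and their law does not involve $\theta$, so we may hold them fixed. Let $f_\theta$
be the joint density of the $n$ pairs. Fix $j$, and let $\theta'$ be $\theta$ with its
$j$th sign reversed. The densities $k_\theta,k_{\theta'}$ agree outside $I_j$ and equal
$1\pm\psi_j$ on it. Hence
$\sqrt{k_\theta k_{\theta'}}\ge\frac12(k_\theta+k_{\theta'})-\psi_j^2$, and
\[
 \int\sqrt{f_\theta f_{\theta'}}\ge(1-v)^n\ge\tfrac12 .
\]
The local errors $D_\theta=\norm{\widehat k-k_\theta}_{L^2(I_j)}$ satisfy
$D_\theta+D_{\theta'}\ge2\sqrt v$ by the triangle inequality. By Cauchy--Schwarz,
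\[
 \sqrt v\le\int(D_\theta+D_{\theta'})\sqrt{f_\theta f_{\theta'}}
 \le(\E_\theta D_\theta^2)^{1/2}+(\E_{\theta'}D_{\theta'}^2)^{1/2}.
\]
Thus the average of $\E_\theta D_\theta^2$ over $\theta$ is at least $v/4$. Summing over
the $J^{2d}$ cubes, the average risk is at least
$\omega^2J^{-2\beta}/4\ge4^{-\beta-1}\omega^2\varrho_n$.

\subsection{Proof of Theorem~\ref{thm:dyn}}\label{app:dyn}

\step{Part (i).}
The first inequality holds because each marginal is an image of the path law and the
occupation measure is an average of marginals. For the second, let
$Q(x,\cdot)=K(x,\cdot)\wedge K'(x,\cdot)$ be the common part of the two rows, which has
mass $1-e(x)$. It is measurable in $x$, because $Q(x,A)$ is the infimum of
$K(x,A\cap F)+K'(x,A\setminus F)$ over $F$ in a countable generating algebra. The path
measure generated by $\xi$ and $Q$ lies below both $P_K^m$ and $P_{K'}^m$. Their distance
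is therefore at most the mass that it loses:
\[
 \TV(P_K^m,P_{K'}^m)\le1-\xi Q^m(\X)=\sum_{i<m}\int e\dd(\xi Q^i)
 \le\sum_{i<m}\int e\dd(\xi K^i).
\]

\step{Part (ii).}
Take $K=K_0$ and $K'=K_a$. The $i$th summand is at most $C_i\int e_a\dd\mu$. It is also
at most $(\int e_a^2\dd(\xi K_0^i))^{1/2}\le\sqrt{\bar C}\norm{e_a}_{L^2(\mu)}$. Sum over
$i$ and apply Theorem~\ref{thm:recon}(iii). For occupation measures, average the marginal
bounds at times $0,\dots,m-1$, whose mean is $(m-1)/2$.

\subsection{Proof of Corollary~\ref{cor:traj}}\label{app:traj}

Let $\Pi_j$ be the law of the first $j$ retained pairs. Consecutive pairs are $h-1$ steps
apart, so stationarity gives $\TV(\Pi_{j+1},\Pi_j\otimes\Pi_1)\le\beta_X(h-1)$. By the
triangle inequality, $\TV(\Pi_n,\Pi_1^{\otimes n})\le\eta/2$, and appending the reference
draws preserves this bound. Run the proof of Theorem~\ref{thm:oracle} at level $\eta/2$.
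The union of the events in \eqref{eq:poor} has probability at most $\eta/2$ for
independent blocks, hence at most $\eta$ for the thinned trajectory. Outside that union
the argument is deterministic.

\subsection{Auxiliary statements of the original proof}

Theorems 6 and 7 of \citet{xu2026} contain some further clauses. Nothing above uses them,
but they follow quickly under Assumptions~\ref{ass:cand} and \ref{ass:target}.

\step{Risk geometry.}
Formula \eqref{eq:segment} holds for every positive measurable $a$ and its bracket is
positive, so $a_0$ is the almost everywhere unique minimizer. Conditioning on $(X,V)$ in
$\Ex(a)=-(1+\tau)\E\log\Lambda_a$ gives
$\Ex(a)=\int(a_0+q)\,\mathrm{KL}(p_{a_0}\|p_a)\dd(\mu\otimes\lambda)$. The $L^1$, total
variation, and Hellinger bounds follow from Theorem~\ref{thm:recon}(i), using
$\norm\cdot_1\le\norm\cdot_2$ and
$(\sqrt a-\sqrt{a_0})^2\le(a-a_0)^2/(4\min\{\gamma,\eps r_-\})$.

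\step{Bernstein condition.}
The excess loss is almost surely bounded, uniformly over $\A_n$, because
$\eps r_-\le a_0\le U$ almost everywhere. For $w\ge-\ell_*$, Taylor's formula gives
$w^2\le2e^{\ell_*}(e^w-1-w)$. With \eqref{eq:ratio} and Jensen's inequality,
\[
 \E(g_a-g_{a_0})^2\le(1+\tau)^2\,\E(\log\Lambda_a)^2\le2(1+\tau)e^{\ell_*}\Ex(a).
\]

\step{Slow rate.}
By definition of the estimator,
$\Ex(\widehat a_n)\le\inf_{\A_n}\Ex+\dopt+2\sup_{\A_n}|\Rn-\R|$. Take expectations and
apply Theorem~\ref{thm:recon} on both sides. To bound the supremum we use, as the
original does, Hoeffding's maximal inequality \citep[Chapter 2]{boucheron2013}: among $N$
averages of $n$ independent variables in $[0,c]$, the expected largest absolute deviation
from the mean is at most $c\sqrt{\log(2N)/(2n)}$. Together with \eqref{eq:lip}, it gives
\[
 \E\sup_{\A_n}|\Rn-\R|\le2L\delta+(1+\tau)\ell_*\sqrt{\frac{\log(2N)}{2n}}.
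\]

\end{document}
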